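# What One Count Distribution Reveals about the Waiting-Time Copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multivariate Poisson autoregression the copula is placed on waiting times that are never observed. We ask how much of it is contained in the distribution of the counts at a single intensity vector $\lambda$. Among copulas that are regular at the corner $(1,\dots,1)$, this distribution determines exactly the restriction of the copula to $\prod_i[e^{-\lambda_i},1]$, in every dimension. The regular class contains the Clayton copulas and the bivariate Gaussian copulas with correlation in $[-1/2,1)$. Without regularity the conclusion can fail. For $\beta$-Hölder copula densities bounded away from zero, the minimax rate in supremum norm is $(\log\log n/\log n)^\beta$. This holds for independent counts, on compact sets with nonempty interior inside the open rectangle. It also holds for the stable linear autoregression with positive coefficients, on all sufficiently large compact subsets of the open unit cube.

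**Keywords:** copula, count time series, identifiability, inverse problem, minimax rate, renewal theory.

## 1 Introduction

Dependence between simultaneous counts is often described by a copula. Doukhan, Fokianos, Støve and Tjøstheim (2017) attach the copula to the exponential waiting times of several Poisson processes and use the resulting counts to drive an autoregression. Their work appeared as Fokianos et al. (2020). The construction has been extended to networks by Armillotta and Fokianos (2024) and is reviewed by Fokianos (2021). One motive for it is that continuous variables have a unique copula. The waiting times, however, are latent. It is therefore natural to ask how much of their copula survives in the distribution of one count vector.

Three lines of earlier work bear on this question. The first concerns copulas applied directly to discrete margins. A count distribution then determines the copula only on a grid (Genest and Nešlehová, 2007), however smooth the copula may be. Identification is recovered through parametric restrictions (Debaly and Truquet, 2021; Nasri and Rémillard, 2023) or through continuous covariates that move the grid (Yang et al., 2020).

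The second line is renewal theory. Hunter (1974) derives the law of bivariate renewal counts from that of the waiting times; we study the inverse map. Comte and Duval (2018) estimate a univariate waiting-time density from a path observed continuously or on a time grid. Kwaśnicki (2020) shows that a measure charging the positive half-line is determined by the restrictions of its convolution powers to that half-line. In our problem each process is seen at one instant only. For the construction itself, Doukhan et al. (2017) and Armillotta and Fokianos (2024) give heuristic bootstrap procedures for one-parameter copulas.

The third line is the estimation of Poisson mixing densities, where powers of $\log\log n/\log n$ are the known optimal rates (Hengartner, 1997; Roueff and Rydén, 2005). That problem is linear in the unknown density, while ours involves all its convolution powers.

The contributions of this paper are the following.

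1. For copulas that are regular at one corner, a single count distribution determines the copula on a whole rectangle, and nothing more. Neither covariates nor serial dependence are needed, and the intensity may be arbitrarily small.
2. For Hölder densities bounded away from zero, we prove a stability estimate on compact subsets of the open rectangle. It yields the exact minimax rate from independent counts.
3. For the same class, we show that this rate is also exact on large compact subsets of the open cube in the stable linear autoregression with positive coefficients.

The main difficulty is that the copula enters nonlinearly, and may be rough or singular away from the corner. We work with Laplace transforms at a large scale, modulo the transforms of measures that lie beyond the observed intensities, and remove one coordinate at a time. Three classical devices are used: renewal expansions with exponential remainder (Stone, 1965), the series with weights $1/n$ of Spitzer (1956), and Laplace inversion through Poisson probabilities (Feller, 1971, Ch. VII.6).

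Section 2 specifies the model. Section 3 treats identification and Section 4 estimation. A discussion follows, and the appendix contains the proofs.

## 2 Model Assumptions

Let $p\ge2$ and let $C$ be a $p$-dimensional copula. For $U\sim C$, denote by $\mu$ the law of $X=(-\log U_1,\dots,-\log U_p)$. Let $(X_{1,l},\dots,X_{p,l})$, $l\ge1$, be independent copies of $X$. For $\lambda\in(0,\infty)^p$ put
$$S_{i,k}=\sum_{l=1}^kX_{i,l},\qquad N_i(\lambda_i)=\max\{k\ge0:S_{i,k}\le\lambda_i\}.$$
The vector $N(\lambda)$ has Poisson margins, and its law is denoted by $P_{C,\lambda}$. This law is described by the values at $r=\lambda$ of
$$T_k(r)=P(S_{i,k_i}\le r_i\text{ for all }i),\qquad k\in\mathbb N_0^p,\ r\in\mathbb R^p.$$
We write $|x|=\sum_i|x_i|$ and $\mathcal R(\lambda)=\prod_i[e^{-\lambda_i},1]$. Primes always refer to a second copula $C'$.

The autoregressions are defined by $\mathbf Y_t=N_t(\boldsymbol\lambda_t)$, where the $N_t$ are independent copies of $N$ and $\boldsymbol\lambda_1$ is a fixed positive vector. The linear and log-linear models are
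$$\boldsymbol\lambda_{t+1}=\mathbf d+\mathbf A\boldsymbol\lambda_t+\mathbf B\mathbf Y_t,\tag{1}$$
$$\log\boldsymbol\lambda_{t+1}=\mathbf d+\mathbf A\log\boldsymbol\lambda_t+\mathbf B\log(\mathbf Y_t+\mathbf 1).\tag{2}$$
In (1), $\mathbf d$ is positive and the matrices are nonnegative.

Our condition on $C$ concerns only very short waiting times. On $[0,\infty)^q$ let
$$\omega_{\alpha,\tau}(dx)=\prod_{i=1}^q\frac{\tau^\alpha x_i^{\alpha-1}}{\Gamma(\alpha)}\,dx_i .$$
Call $C$ **regular** if each margin $\mu_I$ of $\mu$, $\emptyset\ne I\subset\{1,\dots,p\}$, admits an exponent $\alpha\in(0,2]$ and a positive function $V$ such that
$$\int e^{-\epsilon\tau|x|}\,\bigl|V(\tau)^{-1}\mu_I-\omega_{\alpha,\tau}\bigr|(dx)\longrightarrow0\quad(\tau\to\infty)\qquad\text{for every }\epsilon>0.\tag{3}$$
Both $\alpha$ and $V$ may depend on $I$.

**Proposition 2.1.** The following copulas are regular.

1. Any copula which, together with its margins, has near the corner $(1,\dots,1)$ a density that is continuous and positive at that corner. This covers the Clayton and Frank families with positive parameter.
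2. The Gaussian copula with all correlations equal to $r$, where $-1/(2p-2)\le r<1$.

## 3 Identifiability

### 3.1 A Single Intensity

**Theorem 3.1.** Let $C$ and $C'$ be regular and let $\lambda\in(0,\infty)^p$. Then
$$P_{C,\lambda}=P_{C',\lambda}\quad\Longleftrightarrow\quad C=C'\text{ on }\mathcal R(\lambda).$$
If $p=2$, these statements already follow when the two laws agree on the cells $(j,k)$ with $j>k$.

For example, the transaction counts analysed by Doukhan et al. (2017) have means near $(5.1,4.5)$. At this intensity $\mathcal R(\lambda)$ carries more than 98% of the mass of any copula. The last assertion also shows that the construction is rigid: among regular copulas, the cells below the diagonal of a bivariate table determine all the others.

Some condition at the corner is necessary.

**Proposition 3.1.** For $p=2$ and every $\lambda$, there are two copulas with bounded densities that differ on $\mathcal R(\lambda)$ and satisfy $P_{C,\lambda}=P_{C',\lambda}$.

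### 3.2 Linear and Log-linear Models

Fix the parameters and the starting value in (1) or (2). Let $\Lambda$ be the countable set of values that some $\boldsymbol\lambda_t$ takes with positive probability under $C$. Since $\boldsymbol\lambda_t$ is a function of the past counts, $C$ and $C'$ generate the same process law exactly when $P_{C,\lambda}=P_{C',\lambda}$ for all $\lambda\in\Lambda$. Theorem 3.1 therefore gives the following.

**Corollary 3.1.** Two regular copulas generate the same law of $\{\mathbf Y_t\}$ if and only if they agree on $\bigcup_{\lambda\in\Lambda}\mathcal R(\lambda)$.

The intensities may be bounded. For instance, take (2) with $\mathbf A=0$, nonpositive $\mathbf B$ and $\boldsymbol\lambda_1=e^{\mathbf d}$. The identified region is then exactly $\mathcal R(e^{\mathbf d})$.

## 4 Minimum Distance Inference

Fix $\beta>0$ and $M>1$. Let $\mathcal C$ be the class of copula densities $c\ge1/M$ on $[0,1]^p$ with $\beta$-Hölder norm at most $M$. This norm is the largest of the suprema of the derivatives of order below $\beta$ and the Hölder constants of those of order $\lceil\beta\rceil-1$. Write $T_k^c$ for $T_k$ under $c$, and $\|\cdot\|_{\mathcal K}$ for the supremum norm on $\mathcal K$. The upper bounds rest on a stability estimate.

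**Lemma 4.1.** Let $\mathcal K$ be a compact subset of the interior of $\mathcal R(\lambda)$. There are $\eta_0,M_2>0$ such that, for $c,c'\in\mathcal C$ and $0<\eta\le\eta_0$,
$$\sup_k|T_k^c(\lambda)-T_k^{c'}(\lambda)|\le\eta\quad\Longrightarrow\quad\|c-c'\|_{\mathcal K}\le M_2\Bigl(\frac{\log\log(1/\eta)}{\log(1/\eta)}\Bigr)^\beta .$$

Given $\mathbf Y_1,\dots,\mathbf Y_n$ and a set of times $\mathcal T$, let $\hat T_k$ be the fraction of $t\in\mathcal T$ with $\mathbf Y_t\ge k$ componentwise. Choose $(\hat c,\hat\lambda)\in\mathcal C\times(0,\infty)^p$ to minimize $\sup_k|\hat T_k-T_k^c(\lambda)|$ up to an error $1/n$. If $\mathcal T$ is empty, set $\hat c=1$.

With $r_n=(\log\log n/\log n)^\beta$, consider the two statements
$$\sup_{c\in\mathcal C}P_c\bigl(\|\hat c-c\|_{\mathcal K}>M_1r_n\bigr)\longrightarrow0,\tag{4}$$
$$\liminf_{n\to\infty}\ \inf_{\tilde c}\ \sup_{c\in\mathcal C}P_c\bigl(\|\tilde c-c\|_{\mathcal K}\ge M_0r_n\bigr)\ge\tfrac12 .\tag{5}$$
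The infimum is over all estimators, including those that know $\lambda$ or the autoregressive parameters.

**Theorem 4.1.** Let the observations be independent with law $P_{C,\lambda}$, and take $\mathcal T=\{1,\dots,n\}$. Let $\mathcal K$ be a compact subset of the interior of $\mathcal R(\lambda)$, with nonempty interior. Then (4) and (5) hold for some $0<M_0,M_1<\infty$.

For model (1) we select times with almost the same intensity. Fix an integer $H\ge1$ and $\epsilon_0>0$, and put $L=\lceil\epsilon_0\log n\rceil$. Cut the sample into consecutive blocks of length $L+2$. Call a block *marked* if it starts with $L$ zero vectors followed by $H\mathbf 1$. Let $\mathcal T$ consist of the last times of the marked blocks.

**Theorem 4.2.** Consider (1), and assume that $\mathbf A+\mathbf B$ has spectral radius less than one.

1. Suppose that $\mathbf B$ has no zero row and that $\mathcal K\subset(0,1)^p$ is compact. For every sufficiently large $H$, and then every sufficiently small $\epsilon_0$, (4) holds for some $M_1<\infty$.
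2. Suppose that all entries of $\mathbf A$ and $\mathbf B$ are positive. There is $\delta>0$ such that (5) holds, with some $M_0>0$, for every compact $\mathcal K$ with $[\delta,1-\delta]^p\subset\mathcal K\subset(0,1)^p$.

With positive coefficients, serial dependence thus enlarges the region where the copula density can be estimated, but it does not improve the rate on large compact sets.

## 5 Discussion

Placing the copula on the waiting times changes the identification problem substantially. For regular copulas, the grid of the usual discrete construction is replaced by a full rectangle. The logarithmic lower bounds show, on the other hand, that parametric restrictions will be needed at realistic sample sizes. Our estimator is meant to establish the rate, and we make no claim about its computational cost.

Two questions remain open. Condition (3) does not cover copulas with upper tail dependence, or bivariate Gaussian copulas with correlation below $-1/2$. In addition, the lower bound in Theorem 4.2 uses a uniform bound on the ratio of two intensities. For diagonal matrices we have proved only the upper bound.

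## Appendix

In A-1 to A-4, $\lambda$ is fixed, $\tau\to\infty$ along a sequence, and all measures and functions may depend on $\tau$. Let $\mathbb H=\{s\in\mathbb C:\operatorname{Re}s>0\}$ and
$$\hat\nu(s)=\int e^{-\tau s\cdot x}\,\nu(dx).$$
In particular $\hat\omega_{\alpha,\tau}(s)=\prod_is_i^{-\alpha}$. In dimension $q<p$, $\lambda$ stands for its first $q$ coordinates.

### A-1 Negligible symbols

A sequence of functions $F=F_\tau$ is a *symbol* on $\mathbb H^q$ if, near each compact set, it is holomorphic for large $\tau$ and bounded by $e^{o(\tau)}$. A symbol is *negligible* if the following holds for every $\ell\in(0,1)$ and every open disc $\mathbb D$ with closure in $\mathbb H$. For large $\tau$,
$$F=F_1+\dots+F_q\ \text{ on }\mathbb D^q,\qquad F_i\text{ holomorphic},\qquad|F_i(s)|\le e^{-\ell\tau\lambda_i\operatorname{Re}s_i}.\tag{A-1}$$
Symbols form a ring closed under differentiation. The negligible symbols form an ideal that contains each $e^{-\tau\lambda_is_i}$. They are exponentially small on compact sets.

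For $\rho>0$ and $\ell\in(0,1)$, expand $F(\rho(1-v_1),\dots,\rho(1-v_q))=\sum_jf_jv^j$ and put
$$\|F\|_{\rho,\ell}=\sum_{j:\ j_i\le\ell\rho\tau\lambda_i\ \forall i}|f_j|,\qquad\gamma_\ell=(1-\ell+\ell\log\ell)\min_{i\le p}\lambda_i>0 .$$
For a function of no variables, this seminorm is the modulus. It is submultiplicative. Cauchy's inequalities on tori of radius close to one give:

**(C)** If $|F|\le e^{b\tau+o(\tau)}$ on each compact subset of $\{|s_i-\rho|<\rho\ \forall i\}$, then $\|F\|_{\rho,\ell}\le e^{b\tau+o(\tau)}$.

**Lemma A-1.**

1. If $F$ is negligible, then $\|F\|_{\rho,\ell}\le e^{-\gamma_\ell\rho\tau+o(\tau)}$ for all $\rho$ and $\ell$.
2. A symbol $F(u,w)$ on $\mathbb H^{q-1}\times\mathbb H$ is negligible if, for every $\ell$ and every compact $\mathbb K\subset\mathbb H$,
$$\lim_{\rho\to\infty}\ \limsup_{\tau}\ \tau^{-1}\log\sup_{w\in\mathbb K}\|F(\cdot,w)\|_{\rho,\ell}=-\infty.\tag{A-2}$$

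*Proof.* 1. Use (A-1) with an exponent $\ell_1<1$. Apply Cauchy's inequality to $F_i$ with radius $\ell$ in $v_i$ and radius $1-\epsilon$ in the other variables. On this torus $\operatorname{Re}s_i\ge\rho(1-\ell)$. Each retained coefficient is therefore at most
$$\exp\{-\rho\tau\lambda_i[\ell_1(1-\ell)+\ell\log\ell]\}\,(1-\epsilon)^{-\rho\tau|\lambda|}.$$
There are polynomially many of them. Let $\ell_1\uparrow1$ and $\epsilon\downarrow0$.

2. Fix $\mathbb D$ and $\ell<\ell_1<\ell_2<1$. Since $|1-s/\rho|\le\exp(-\operatorname{Re}s/\rho+|s|^2/2\rho^2)$, for large $\rho$ we have
$$|1-s/\rho|^{\ell_2\rho}\le e^{-\ell_1\operatorname{Re}s},\qquad s\in\mathbb D.$$
Expand $F$ in the variables $v_i=1-u_i/\rho$. Let $F_q$ be the sum of the terms retained in $\|\cdot\|_{\rho,\ell_2}$. By (A-2), it satisfies (A-1) once $\rho$ is large.

For $i<q$, let $F_i$ collect the terms in which $i$ is the first index with $j_i>\ell_2\rho\tau\lambda_i$. As $F$ is a symbol, $|f_j(w)|\le e^{\epsilon\tau}(1-\epsilon)^{-|j|}$ for any $\epsilon>0$ and large $\tau$. For small $\epsilon$, summing geometric series gives
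$$|F_i|=O\bigl(e^{\epsilon\tau}(1-\epsilon)^{-\ell_2\rho\tau\lambda_i}e^{-\ell_1\tau\lambda_i\operatorname{Re}u_i}\bigr),$$
which implies (A-1). ∎

### A-2 A renewal expansion

Fix $\alpha\in(0,2]$ and $a,t>0$, and put $\mathbb S=\{w^\alpha:w\in\mathbb H\}$. Consider complex measures $m$ on $[0,\infty)$ such that
$$|m|(dy)\le\tau^{O(1)}e^{-y}dy,\qquad\int e^{-\epsilon\tau y}\,|m-a\omega_{\alpha,\tau}|(dy)\to0\quad\text{for every }\epsilon>0.\tag{A-3}$$
Let $\nu$ be a complex measure on $[0,\infty)$ with total variation at most one.

**Lemma A-2.** The following hold uniformly over families that satisfy (A-3) uniformly. In 2 and 3 they are also locally uniform in $z\in\mathbb S$.

1. Let $|z|\le Z$ and $R=(4aZ)^{1/\alpha}$. For large $\tau$ and all $n\ge0$, $\ |z^n(\nu*m^{*n})[0,t]|\le2^{-n}e^{\tau tR}$.
2. The equation $z\hat m(\sigma)=1$ has a simple root $\sigma(z)\to(az)^{1/\alpha}$. For each $\epsilon>0$ and large $\tau$, there is no other root with real part at least $\epsilon$. With $\dot\sigma=d\sigma/dz$,
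$$\sum_{n\ge0}z^n(\nu*m^{*n})[0,t]=\hat\nu(\sigma)\frac{z\dot\sigma}{\sigma}e^{\tau t\sigma}+O(e^{o(\tau)}).$$
3. If $m'$ satisfies (A-3) with a constant $a'$, and $\sigma'$ is its root, then
$$\sum_{n\ge1}\frac{z^n}n(m^{*n}-m'^{*n})[0,t]=\int_{\sigma'}^{\sigma}e^{\tau t\eta}\frac{d\eta}{\eta}+O(e^{o(\tau)}).$$

*Proof.* 1. We have $\int e^{-\tau Ry}|m|(dy)\to1/(4Z)$. Bound the indicator of $[0,t]$ by $e^{\tau R(t-y)}$.

2. By (A-3), $\hat m(s)-as^{-\alpha}\to0$ uniformly on $\operatorname{Re}s\ge\epsilon$. Since $\alpha\le2$, the function $1-zas^{-\alpha}$ has exactly one zero in $\mathbb H$, and this zero is simple. The function tends to one at infinity. Rouché's theorem gives the assertion about roots. For small $\epsilon$, $|1-z\hat m|$ is also bounded below on $\operatorname{Re}s=\epsilon$.

By Laplace inversion, the terms with $n\ge1$ sum to
$$\frac1{2\pi i}\int_{\operatorname{Re}s=R}e^{\tau ts}\,\frac{z\hat\nu(s)\hat m(s)}{s\,(1-z\hat m(s))}\,ds .$$
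Plancherel's identity bounds the $L^2$ norm of $\hat m$ on vertical lines by $\tau^{O(1)}$, so the integral converges absolutely. Move the line to $\operatorname{Re}s=\epsilon$, where the Cauchy–Schwarz inequality bounds the integral by $\tau^{O(1)}e^{\epsilon\tau t}$. Differentiating $z\hat m(\sigma(z))=1$ shows that the residue at $\sigma$ is the stated main term. Finally, $\epsilon$ is arbitrary.

3. Let $h(z)=\sum_{n\ge1}z^nm^{*n}[0,t]/n$. Apply part 2 with $\nu=\delta_0$ at the points $rz$, and integrate against $dr/r$ over $[\epsilon,1]$. This gives
$$h(z)=h(\epsilon z)+\int_{\sigma(\epsilon z)}^{\sigma(z)}e^{\tau t\eta}\frac{d\eta}\eta+O(e^{o(\tau)}).$$
Subtract the corresponding identity for $m'$. By part 1, the terms $h(\epsilon z)$ and $h'(\epsilon z)$ are at most $\exp\{O(\epsilon^{1/\alpha})\tau\}$ for large $\tau$. So is the integral from $\sigma'(\epsilon z)$ to $\sigma(\epsilon z)$. Let $\epsilon\downarrow0$. ∎

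### A-3 Comparison of two waiting-time laws

Call a sequence *tiny* if it is $O(\tau^{-b\tau})$ for every $b$. Call an index $k$ *ordered* if $k_1\ge k_2\ge\cdots$. Let $\mu,\mu'$ have standard exponential margins, and let $\mu_q,\mu_q'$ be the laws of their first $q$ coordinates.

**Proposition A-1.** Assume the following.

- **(H1)** For each $q\le p$ there are constants $\alpha\in(0,2]$ and $a,a'>0$, and a sequence $V>0$ with $\log V=O(\log\tau)$, such that for every $\epsilon>0$
$$\int e^{-\epsilon\tau|x|}\bigl(|V^{-1}\mu_q-a\omega_{\alpha,\tau}|+|V^{-1}\mu'_q-a'\omega_{\alpha,\tau}|\bigr)(dx)\to0 .$$
- **(H2)** The supremum of $|T_k(\lambda)-T_k'(\lambda)|$ over ordered $k$ is tiny.

Then $\hat\mu-\hat\mu'$ is negligible.

*Proof.* We prove the following statement by induction on $q$. In it, $T_k$ refers to the first $q$ coordinates.

> $(\mathrm S_q)$ Let $\nu,\nu'$ be positive measures on $[0,\infty)^q$ of mass at most one. Suppose that
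> $$\sup_{k\text{ ordered}}\Bigl|\int T_k(\lambda-x)\,\nu(dx)-\int T_k'(\lambda-x)\,\nu'(dx)\Bigr|$$
> is tiny. Then $\hat\nu-\hat\nu'$ is negligible.

The proposition is $(\mathrm S_p)$ for $\nu=\mu$ and $\nu'=\mu'$, because $\int T_k(\lambda-x)\mu(dx)=T_{k+\mathbf 1}(\lambda)$. By (H2), the pair $\nu=\nu'=\delta_0$ satisfies the hypothesis of every $(\mathrm S_q)$.

Fix $q$, and assume $(\mathrm S_{q-1})$ if $q>1$. By symmetry we may suppose that $a'\le a$.

**Step 1: reduction of dimension.** On $[0,\infty)^{q-1}$ define $\nu_n(E)=(\nu*\mu_q^{*n})(E\times[0,\lambda_q])$, and define $\nu_n'$ likewise. We claim that for each $D$ there is $b$ such that, whenever $\rho\ge1/(1-\ell)$,
$$\max_{n\le D\tau}\|V^{-n}(\hat\nu_n-\hat\nu'_n)\|_{\rho,\ell}\le e^{(b-\gamma_\ell\rho)\tau+o(\tau)}.\tag{A-4}$$
If $q=1$, the numbers $\nu_n-\nu'_n$ are uniformly tiny and $V^{-n}\le\tau^{O(\tau)}$, so the claim holds.

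Let $q>1$. Since $V^{-1}\hat\mu_q(\mathbf 1)\to a$, there is $b$ such that, for $n\le D\tau$,
$$V^{-n}\int e^{\tau\sum_{i<q}(\lambda_i-x_i)}\nu_n(dx)\le e^{\tau|\lambda|}\bigl(V^{-1}\hat\mu_q(\mathbf 1)\bigr)^n\le e^{b\tau}.\tag{A-5}$$
We take $b$ so that this holds for $\nu_n'$ too. Conditioning on the first $n$ waiting-time vectors gives, for $k\in\mathbb N_0^{q-1}$,
$$\int T_k(\lambda-x)\,\nu_n(dx)=\int T_{(k+n\mathbf 1,\,n)}(\lambda-x)\,\nu(dx).$$
The index on the right is ordered when $k$ is. The integrand on the left vanishes outside $Q=\prod_{i<q}[0,\lambda_i]$. Hence, for any sequence $n\le D\tau$, the restrictions of $e^{-b\tau}V^{-n}\nu_n$ and $e^{-b\tau}V^{-n}\nu_n'$ to $Q$ satisfy the hypothesis of $(\mathrm S_{q-1})$. Lemma A-1(1) gives (A-4) for these restrictions.

For the part outside $Q$, note that
$$\|\hat\delta_x\|_{\rho,\ell}=\prod_{i<q}P\{\mathrm{Poisson}(\rho\tau x_i)\le\ell\rho\tau\lambda_i\}.$$
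If $x_i>\lambda_i$, Chernoff's bound shows that the $i$th factor is at most $e^{-\gamma_\ell\rho\tau-(1-\ell)\rho\tau(x_i-\lambda_i)}$. Thus for $x\notin Q$ the product is at most $e^{-\gamma_\ell\rho\tau}e^{\tau\sum_{i<q}(\lambda_i-x_i)}$. Integrating and using (A-5) completes the proof of (A-4).

**Step 2: generating functions.** For $u\in\mathbb H^{q-1}$ put $\pi(u)=\prod_iu_i^\alpha$ and
$$m(dy)=V^{-1}\pi(u)\int e^{-\tau u\cdot x}\mu_q(dx,dy),\qquad\nu_u(dy)=\int e^{-\tau u\cdot x}\nu(dx,dy).$$
Define $m'$ and $\nu'_u$ in the same way. By (H1) and the exponential margins, $m$ and $m'$ satisfy (A-3) locally uniformly in $u$. Moreover,
$$(\nu_u*m^{*n})[0,\lambda_q]=\pi(u)^nV^{-n}\hat\nu_n(u).$$
For $w\in\mathbb H$ set $z=1/\hat m(w)$. Then $z\to w^\alpha/a$ locally uniformly, and the root for $m$ in Lemma A-2 is $\sigma=w$. The root $\sigma'$ for $m'$ is holomorphic in $(u,w)$ and tends to $(a'/a)^{1/\alpha}w$.

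For weights $\vartheta_n\in[0,1]$, define
$$F(u,w)=e^{-\tau\lambda_qw}\sum_{n\ge0}\vartheta_n\,(z\pi(u))^n\,V^{-n}(\hat\nu_n-\hat\nu_n')(u).$$
We show that $F$ satisfies (A-2). For $w\in\mathbb K$ we have $|z|\le Z$ for large $\tau$, locally uniformly in $u$, where $Z$ depends only on $\mathbb K$ and the constants in (H1).

Bound the terms with $n>D\tau$ by Lemma A-2(1) and (C). Bound the others by (A-4), submultiplicativity, and (C) applied to $(z\pi)^n$. The upper limit in (A-2) is then at most
$$\max\bigl\{\lambda_qR-D\log2,\ \ b-\gamma_\ell\rho+D\log(1+Z(2\rho)^{2q})\bigr\}.$$
Let $\rho\to\infty$ and then $D\to\infty$. By Lemma A-1(2), **$F$ is negligible whenever it is a symbol.**

**Step 3: the two roots.** Take $\nu=\nu'=\delta_0$, $\vartheta_0=0$ and $\vartheta_n=1/n$. Write $\zeta=w-\sigma'$. Lemma A-2(3) gives
$$F=\zeta J+e^{-\tau\lambda_qw}G,\qquad J=\int_0^1\frac{e^{-\tau\lambda_qr\zeta}}{w-r\zeta}\,dr,$$
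where $G$ is a symbol. Since $a'\le a$, we have $\operatorname{Re}\zeta\ge-o(1)$ locally uniformly, so $\zeta J$ is a symbol. Hence $F$ is a symbol, and Step 2 shows that $\zeta J$ is negligible. In particular, it is exponentially small.

At a real point $(u,w)$ the root $\sigma'$ is real, by uniqueness. There $|\zeta J|$ is at least a positive constant times $\min(|\zeta|,1/\tau)$. So $\tau\zeta\to0$ at real points, which forces $a=a'$. Consequently $\zeta\to0$ locally uniformly.

Now take a connected compact subset of $\mathbb H^q$ containing a real point. Wherever $|\tau\lambda_q\zeta|\le1/2$, we have
$$|wJ-1|\le e^{1/2}-1+o(1)<3/4,$$
so $\zeta$ is exponentially small there. For large $\tau$, the continuous function $|\tau\lambda_q\zeta|$ therefore never equals $1/2$ on this set, and it must stay below $1/2$. It follows that $1/J$ is a symbol and that $\zeta$ is negligible.

**Step 4: conclusion.** Take $\vartheta_n=1$ and general $\nu,\nu'$. Lemma A-2(2) gives
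$$F=\hat\nu(u,w)E-\hat\nu'(u,\sigma')E'+e^{-\tau\lambda_qw}G,\qquad E=\frac{z\dot\sigma}{\sigma},\quad E'=e^{-\tau\lambda_q\zeta}\,\frac{z\dot\sigma'}{\sigma'},$$
with another symbol $G$. Both $E$ and $E'$ tend to $1/\alpha$ locally uniformly. Thus $F$ is a symbol, and hence negligible.

The special case $\nu=\nu'=\delta_0$ shows that $E-E'$ is negligible. Since $1/E$ is a symbol, $\hat\nu(u,w)-\hat\nu'(u,\sigma')$ is negligible in general. So is
$$\hat\nu'(u,w)-\hat\nu'(u,\sigma')=\zeta\int_0^1\partial_w\hat\nu'(u,w-r\zeta)\,dr .$$
This proves $(\mathrm S_q)$. ∎

### A-4 Inversion

Let $\chi$ be smooth and even, supported in $[-1,1]$, and equal to one near zero. Put
$$\phi(y)=\frac1{2\pi}\int\chi(\xi)e^{i\xi y}d\xi,\qquad\psi(y)=\tau\phi(\tau y)e^{-\tau y^2/2},\qquad\Psi(x)=\prod_{i=1}^p\psi(x_i).$$
The Schwartz function $\phi$ has integral one, and all its moments of positive order vanish. Expanding the Gaussian factor gives, for all integers $j\ge0$ and all $r\ge0$,
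$$\int y^j\psi(y)\,dy=\mathbf 1_{\{j=0\}}+O(\tau^{-r}),\qquad\int|y|^r|\psi(y)|\,dy=O(\tau^{-r}).\tag{A-6}$$

**Lemma A-3.** Let $h=\mu-\mu'$ and suppose that $\hat h$ is negligible. For each $\ell_0<1$, the function $h*\Psi$ is exponentially small in $\tau$, uniformly on $\prod_i[0,\ell_0\lambda_i]$.

*Proof.* The two-sided transform of $\psi$ is $\hat\psi(s)=\sqrt{\tau/2\pi}\int\chi(\xi)e^{\tau(s-i\xi)^2/2}d\xi$. Hence
$$|\hat\psi(s)|=O\Bigl(\sqrt\tau\,\exp\Bigl\{\frac\tau2\bigl[(\operatorname{Re}s)^2-(|\operatorname{Im}s|-1)_+^2\bigr]\Bigr\}\Bigr).$$
Take $\ell\in(\ell_0,1)$. Choose $0<\epsilon<\gamma$ such that
$$\gamma\le(\ell-\ell_0)\min_i\lambda_i,\qquad\gamma|\lambda|+p\gamma^2\le\tfrac14,\qquad\epsilon|\lambda|+p\epsilon^2\le\gamma^2/4 .$$
Fourier inversion gives
$$(h*\Psi)(x)=\Bigl(\frac\tau{2\pi i}\Bigr)^p\int_{\operatorname{Re}s_1=\dots=\operatorname{Re}s_p=\epsilon}e^{\tau s\cdot x}\,\hat h(s)\prod_i\hat\psi(s_i)\,ds .$$
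Since $|\hat h|\le2$, the region where some $|\operatorname{Im}s_i|>2$ contributes $O(e^{-\tau/5})$.

On the remaining region, decompose $\hat h$ as in (A-1). In the term $F_i$, move the contour in $s_i$ to real part $\gamma$. The horizontal segments contribute $O(e^{-\tau/5})$. On the new vertical segment the exponential rate is at most
$$-\gamma(\ell-\ell_0)\lambda_i+\gamma^2/2+\epsilon|\lambda|+p\epsilon^2\le-\gamma^2/4 .\qquad∎$$

### A-5 Proof of Theorem 3.1

Suppose that $T_k(\lambda)=T_k'(\lambda)$ for all ordered $k$. We verify (H1), with $\tau$ running through integers.

Fix $q$. By (3), $V(\tau)^{-1}\hat\mu_q(r\mathbf 1)\to r^{-q\alpha}$ for every $r>0$. So $V$ is asymptotic to a regularly varying function, and $\log V/\log\tau\to-q\alpha$. Let $k=(\tau,\dots,\tau,0,\dots,0)$, with $q$ nonzero entries. Independence and Markov's inequality give
$$\mu_q\Bigl(\prod_{i\le q}[0,\lambda_i/\tau]\Bigr)\le T_k(\lambda)^{1/\tau}\le e^{|\lambda|}\hat\mu_q(\mathbf 1).$$
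By (3), both outer terms are of exact order $V(\tau)$. The same holds for $C'$, so $V'/V$ is bounded away from zero and infinity. Hence $\alpha=\alpha'$. Along a subsequence $V'/V\to a'>0$ for every $q$, and (H1) holds with $a=1$.

Proposition A-1 and Lemma A-3 now apply to $h=\mu-\mu'$. Let $g$ be continuous with compact support in $\prod_i(0,\lambda_i)$. By (A-6), $g*\Psi\to g$ uniformly, so
$$\int g\,dh=\lim\int(g*\Psi)\,dh=\lim\int g(x)(h*\Psi)(x)\,dx=0 .$$
The margins are continuous, so $\mu=\mu'$ on $\prod_i[0,\lambda_i]$.

If $P_{C,\lambda}=P_{C',\lambda}$, this argument applies to every subset of the coordinates. Inclusion–exclusion then shows that $C(e^{-x})=P(X\ge x)$ agrees with $C'(e^{-x})$ for $0\le x\le\lambda$.

When $p=2$ the proper margins are known. For $j\ge k$,
$$T_{(j,k)}(\lambda)=P(N_1\ge j)-P(N_1\ge j,\,N_2<k),$$
and the last term involves only cells strictly below the diagonal. This proves the final assertion.

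Conversely, the restriction of $C$ to $\mathcal R(\lambda)$ determines the law of $(\min(X_i,\lambda_i))_{i\le p}$. Almost surely, $N_i(\lambda_i)$ is the number of partial sums of these truncated variables that are strictly less than $\lambda_i$. So that restriction determines $P_{C,\lambda}$. ∎

### A-6 Proof of Proposition 2.1

1. Let $f$ be the density near zero of a $q$-dimensional margin of $\mu$. Take $\alpha=1$ and $V=f(0)\tau^{-q}$. The region $|x|\le\delta$ contributes at most $\epsilon^{-q}\sup_{|x|\le\delta}|f(x)/f(0)-1|$ to (3). Its complement contributes an exponentially small amount. Let $\delta\downarrow0$.

2. Let $Z$ be a $q$-dimensional Gaussian margin with covariance $\Sigma$ and density $\varphi_\Sigma$. Then $\Sigma^{-1}\mathbf 1=\alpha\mathbf 1$, where $\alpha=1/(1+(q-1)r)\le2$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put $g=-\log\Phi$ and define $b$ by $g(b)=1/\tau$. The vector $W=b(Z-b\mathbf 1)$ has density
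$$V_0\exp\Bigl\{-\alpha\sum_iw_i-\frac{w^T\Sigma^{-1}w}{2b^2}\Bigr\},\qquad V_0=b^{-q}\varphi_\Sigma(b\mathbf 1).$$
We have $\tau X_i=x_\tau(W_i)$, where $x_\tau(w)=g(b+w/b)/g(b)$. By Mills' ratio, $x_\tau(w)\to e^{-w}$ locally uniformly, together with its derivative. So the density of $\tau X$, divided by $V_0$, tends pointwise to $\prod_ix_i^{\alpha-1}$.

By Scheffé's lemma, it remains to show that $V_0^{-1}Ee^{-\epsilon\tau|X|}$ converges to the integral of this limit against $e^{-\epsilon|x|}$. The event that some $Z_i<0$ contributes at most $2^{-\epsilon\tau}/V_0$, which tends to zero because $\log(1/V_0)=O(\log\tau)$.

For $-b^2\le w\le0$, the inequality $g(t)\ge\text{const}\cdot\varphi(t)/(1+t)$ on $t\ge0$ gives $x_\tau(w)\ge\text{const}\cdot e^{|w|/2}$. Dominated convergence in $w$ therefore applies to the remaining part. This proves (3) with $V=\Gamma(\alpha)^qV_0$. ∎

### A-7 Proof of Proposition 3.1

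Choose $0<\delta<\min(\lambda_1,\lambda_2,\log2)$. Let $g=1$ on $[0,\delta)$ and $g=1-e^\delta$ on $[\delta,\infty)$. The density $e^{-x-y}\{1-g(x)g(y)\}$ defines a law $\mu$ with exponential margins. It vanishes on $[0,\delta)^2$ and is positive elsewhere.

Put $n_0=\lfloor|\lambda|/\delta\rfloor$. Choose short closed intervals $I_i\subset(\delta,\lambda_i)$ such that $\lambda_i-jI_i$ avoids $\delta\mathbb Z$ for $1\le j\le n_0$. Take nonzero smooth functions $f_i$, supported in $I_i$ and orthogonal to $e^{-x},1,x,\dots,x^{n_0}$. Let $\nu_i(dx)=f_i(x)e^{-x}dx$ and $\mu'=\mu+\theta\,\nu_1\otimes\nu_2$. For small $\theta>0$, this is a law with exponential margins whose copula differs from that of $\mu$ on $\mathcal R(\lambda)$.

By symmetry it suffices to consider $k_1\ge k_2$. If $k_2>n_0$, then $T_k(\lambda)=T_k'(\lambda)=0$, since $X_1+X_2\ge\delta$ under both laws. Otherwise, expand $\mu'^{*k_2}$ into product measures. Each term of $T_k'(\lambda)-T_k(\lambda)$ contains a factor
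$$\int G(\lambda_2-y)\,\nu_2^{*j}(dy),\qquad1\le j\le k_2 .$$
Here $G(r)$ is the mass of $[0,r]$ under a convolution of $k_2-j$ measures, each equal to $e^{-y}dy$ or $g(y)e^{-y}dy$. Between consecutive points of $\delta\mathbb Z$, $G(r)$ is a constant plus $e^{-r}$ times a polynomial of degree at most $n_0$. The choice of $I_2$ and $f_2$ therefore makes this factor zero. ∎

### A-8 Proof of Lemma 4.1

Suppose that the lemma is false. Then there are sequences $\eta\to0$ and $c,c'\in\mathcal C$ satisfying its hypothesis, with
$$\Delta K^\beta\to\infty,\qquad\Delta=\|c-c'\|_{\mathcal K},\qquad K=\frac{\log(1/\eta)}{\log\log(1/\eta)} .$$
Set $\tau=K(\Delta K^\beta)^{-1/(2\beta)}$. Then $\tau=o(K)$ and $\Delta\tau^\beta\to\infty$. Since $\Delta$ is bounded, $\tau\to\infty$. Also $\tau\log\tau=o(\log(1/\eta))$, so (H2) holds.

The marginal densities of members of $\mathcal C$ are equicontinuous and take values in $[1/M,M]$. Along a subsequence their values at the corner converge. The argument for Proposition 2.1(1) then gives (H1), with $\alpha=1$ and $V=\tau^{-q}$.

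The density of $\mu-\mu'$ is $f(x)=(c-c')(e^{-x})e^{-|x|}$. By Proposition A-1 and Lemma A-3, $f*\Psi$ is exponentially small on $-\log\mathcal K$. This set is compact in the open orthant, on which $f$ is uniformly $\beta$-Hölder. Taylor's formula and (A-6) give $f-f*\Psi=O(\tau^{-\beta})$ there. Hence $\Delta=O(\tau^{-\beta})$, a contradiction. ∎

### A-9 Upper bounds in Theorems 4.1 and 4.2

All estimates here are uniform over $c\in\mathcal C$. It suffices to find $\gamma>0$ and $\lambda^0$, with $\mathcal K$ in the interior of $\mathcal R(\lambda^0)$, such that with probability tending to one
$$\sup_k|\hat T_k-T_k^c(\lambda^0)|=O(n^{-\gamma}).\tag{A-7}$$
Indeed, the same order then holds for $\sup_k|T_k^{\hat c}(\hat\lambda)-T_k^c(\lambda^0)|$. Taking unit vectors $k$ gives $|\hat\lambda-\lambda^0|=O(n^{-\gamma})$. The Poisson margins imply
$$|T_k(\lambda)-T_k(\tilde\lambda)|\le|\lambda-\tilde\lambda|\tag{A-8}$$
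for every copula. So Lemma 4.1 applies at $\lambda^0$ with $\eta=O(n^{-\gamma})$, and (4) follows.

By monotonicity and Markov's inequality, it is enough to check (A-7) for $k\in\{0,\dots,n\}^p$. For independent observations, this follows from Hoeffding's inequality with $\lambda^0=\lambda$.

For model (1), put $\lambda^*=(\mathbf I-\mathbf A)^{-1}\mathbf d$ and $\lambda^0=\lambda^*+H\mathbf B\mathbf 1$. Take $H$ large enough that $\mathcal K$ lies in the interior of $\mathcal R(\lambda^0)$. Let $\xi$ denote the intensity at the start of a block. In a marked block, the last intensity equals
$$\lambda^0+\mathbf A^{L+1}(\xi-\lambda^*).$$
Given $\xi$, a zero vector has probability at most $e^{-\max_i\xi_i}$. So, with probability at least $1-1/n$, every marked block has $\max_i\xi_i\le2\log n$. Since $\mathbf A$ has spectral radius less than one, there is then $\gamma_1>0$ such that $|\boldsymbol\lambda_t-\lambda^0|=O(n^{-\gamma_1})$ for all $t\in\mathcal T$.

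The means $E\boldsymbol\lambda_t$ are bounded and do not depend on $c$. By Markov's inequality, with probability $1-O(1/L)$ at least half of the blocks have $|\xi|\le L$. Along an initial run of zeros in such a block, the intensities sum to $O(L)$.

Marking involves $L+H+1$ waiting-time vectors, and $c\ge1/M$. Such a block is therefore marked with conditional probability at least $e^{-\kappa_1L}$, where $\kappa_1$ does not depend on $\epsilon_0$. For small $\epsilon_0$ this exceeds $n^{-1/4}$.

Azuma's inequality now shows that, with probability tending to one, $|\mathcal T|\ge n^{2/3}$ and
$$\max_{k\in\{0,\dots,n\}^p}\Bigl|\sum_{t\in\mathcal T}\bigl(\mathbf 1_{\{\mathbf Y_t\ge k\}}-T_k^c(\boldsymbol\lambda_t)\bigr)\Bigr|\le n^{3/5}.$$
The sums are martingales because the event $t\in\mathcal T$ depends only on the past. Together with (A-8), this proves (A-7). ∎

### A-10 Lower bounds in Theorems 4.1 and 4.2

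In both settings we can find $\kappa>0$ and a point $e^{-x^0}$ in the interior of $\mathcal K$ such that
$$\lambda_{1,t}\ge\kappa\lambda_{2,t}\ \text{ for all }t,\qquad x_1^0<\kappa x_2^0 .$$
For independent observations, choose $x^0$ with $x_1^0/x_2^0\ne\lambda_1/\lambda_2$, interchange the first two coordinates if necessary, and put $\kappa=\lambda_1/\lambda_2$. For model (1), let $\kappa$ be the smallest ratio of corresponding entries in the first two rows of $(\boldsymbol\lambda_1,\mathbf d,\mathbf A,\mathbf B)$, and take $\delta$ small.

Choose short closed intervals $I_1$ and $I_2$ around $x_1^0$ and $x_2^0$, so that $a=\max I_1$ and $b=\min I_2$ satisfy $a\le\kappa b$. Let $f_2$ be smooth and supported in $I_2$, with $\|f_2\|_\infty=1$ and $\int f_2(y)e^{-y}dy=0$.

Put $K=\lceil10\log n/\log\log n\rceil$. Place $K+1$ disjoint rescaled copies of a smooth bump in $I_1$. Some linear combination $f_1$ of them satisfies
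$$\|f_1\|_\infty=1,\qquad\int x^jf_1(x)e^{-x}dx=0\quad(0\le j<K).$$
Its Hölder norm is $O(K^\beta)$. For a small constant $\theta_0>0$ and $\theta=\theta_0K^{-\beta}$, the functions
$$c_0=1,\qquad c_1(u)=1+\theta f_1(-\log u_1)f_2(-\log u_2)$$
belong to $\mathcal C$, and $\|c_1-c_0\|_{\mathcal K}=\theta$.

Let $\lambda_1\ge\kappa\lambda_2$ and $|\lambda|\le n^2$. Under $c_1$, condition on $\mathcal G=\sigma(N_2,X_{2,1},\dots,X_{2,N_2})$. The $X_{1,l}$ are then independent, with densities
$$e^{-x}\{1+\theta_lf_1(x)\},\qquad\theta_l=\theta\,E[f_2(X_{2,l})\mid\mathcal G].$$
For $l\le N_2$, the coefficient $\theta_l$ vanishes unless $X_{2,l}\ge b$. For $l=N_2+1$, it vanishes unless $\lambda_2-S_{2,N_2}\ge b$. For larger $l$ it is zero. The number $J$ of nonzero coefficients therefore satisfies $Jb\le\lambda_2$, and so $Ja\le\lambda_1$.

Let $\nu(dx)=f_1(x)e^{-x}dx$ and $G_k(r)=P\{\mathrm{Poisson}(r)\ge k\}$ for $r\ge0$. Expanding the product of the conditional densities gives
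$$P(N_1\ge k\mid\mathcal G)=\sum_{I\subset\{1,\dots,k\}}\ \prod_{l\in I}\theta_l\int G_{k-|I|}(\lambda_1-x)\,\nu^{*|I|}(dx).$$
In every nonzero term, $\nu^{*|I|}$ is supported in $[0,\lambda_1]$. Since $G_0=1$ and $dG_k/dr=G_{k-1}-G_k$, the $j$th derivative of any $G_k$ is bounded by $2^j$. Apply Taylor's formula of order $K$ once for each factor $\nu$. The integral is then at most $\eta^{|I|}$ in modulus, where
$$\eta=(2a)^K/K!=n^{-10+o(1)} .$$
Consequently,
$$\sup_k|P(N_1\ge k\mid\mathcal G)-G_k(\lambda_1)|\le(1+\eta)^J-1=O(n^{-7}).$$
Sum over $k\le n^4$ and use $G_{n^4}(\lambda_1)\le n^{-2}$. The remaining coordinates are independent of the first two under both copulas. So the two count laws are within $O(n^{-2})$ in total variation, uniformly over these $\lambda$.

Couple the two samples step by step until their first disagreement. Under $c_0$, Markov's inequality gives $P(\max_{t\le n}|\boldsymbol\lambda_t|>n^2)=O(1/n)$. The samples therefore agree with probability $1-O(1/n)$. No estimator can be strictly within $\theta/2$ of both $c_0$ and $c_1$, and $\theta$ is of exact order $r_n$. This proves (5). ∎
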